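# Envelope Planning for All Preferences Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a network built from maxima and nonnegative weighted sums must be to represent the optimal utility of a multi-objective Markov decision process for all linear preferences. These are the operations of envelope updates and of dynamic programming in general. With $n$ state-action pairs and effective horizon $H$, unrolled value iteration has size linear in $H$, which can be exponential in the description of the process. We give a Bellman-type operator on *auxiliary preferences* that reaches error $\varepsilon$ in $n^{O(1)}\log(nH/\varepsilon)$ sweeps, for every discount factor and any number of objectives. It yields a single network of size $(n\log(nH/\varepsilon))^{O(\log n)}$. We also prove a lower bound of $n^{\Omega(\log n)}$, which holds for all input-convex networks with arbitrary convex nondecreasing activations. For horizons between $2^{C\log^3 n}$ and $2^n$, the worst-case size is therefore $n^{\Theta(\log n)}$. A second lower bound shows that, among networks of size polynomial in $n$, the exponent of $H$ in value iteration cannot be improved.

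## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent has to prepare for preferences that it has not yet seen. Consider a maintenance controller that trades running cost against downtime and safety. Different operators weigh these objectives differently, and each wants an immediate answer. The relevant events also occur at very different rates: loads change by the minute, parts wear over months, and failures are years apart. The controller needs one compact model that is accurate for every preference over a long horizon.

There are two standard ways to build such a model. The first stores a set of policies and selects the best one for the given preference [2, 3]. This set can be exponentially large. The second uses a single preference-conditioned value function [1, 4]. Yang, Sun and Narasimhan [1] proposed *envelope* updates for this purpose. They argued that one model can replace the policy set, and that sharing solutions between preferences speeds up convergence. Their iteration, however, converges at the rate of the discount factor, so writing out its result takes a number of backups proportional to the horizon. This leaves open how compact an envelope representation can be, and how much speed sharing can provide.

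We answer both questions for planning with known dynamics. The upper bound rests on two ideas: (1) in any Markov chain, erasing loops at only $O(\log n)$ nested states leaves a path of polynomial expected length, and (2) the numbers needed to account for the erased loops can be rounded to a grid that does not depend on the policy. Sharing bounds across this grid gives a convergence rate independent of the discount factor. For the lower bound, we show that a small convex network would give a short, sparse certificate of flow conservation. We then construct a chain with many time scales that has no such certificate.

| Worst-case network size | Upper bound | Lower bound |
|---|---|---|
| $H\ge n^{10/\alpha}$, error $1/H$ | $O(n^2H\log H)$, value iteration | $\min\{H^{1-\alpha},\,n^{\Omega_\alpha(\log n/\log\log n)}\}$, Theorem 5 |
| $2^{C\log^3n}\le H\le 2^n$, error between $1/H$ and $\sqrt H$ | $n^{O(\log n)}$, Theorem 3 | $n^{\Omega(\log n)}$, Theorem 4 |

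Linear programming solves any one preference in polynomial time. Our results show that pure dynamic programming cannot do so, but comes within a quasi-polynomial bound.

## 2 Background

A multi-objective Markov decision process (MOMDP) has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transitions $\mathcal P$, rewards $\boldsymbol r(s,a)\in[0,1]^m$, a discount factor $\gamma\in[0,1)$ and an initial state $s_0$. We write $n=|\mathcal S||\mathcal A|\ge2$ and $H=1/(1-\gamma)$. A preference $\omega$ in the probability simplex $\Omega$ gives the scalar reward $r_\omega=\omega^\top\boldsymbol r$, with optimal value function $V^*_\omega$. The *optimal control frontier* is
$$\mathcal C(\omega)=V_\omega^*(s_0).$$
It is the support function of the convex coverage set (CCS).

**Definition 1.** A *convex network* is a finite sequence of functions of $\omega$, the last of which is its output. Each function is one of the following:

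- an *input*, which is an arbitrary affine function of $\omega$;
- a *gate* $g=\rho(g',g'')$, where $g',g''$ are earlier functions and $\rho:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in each argument.

Its *size* is the number of gates. Its *error* is the largest distance between the output and $\mathcal C$ on $\Omega$. It is an *envelope network* if every gate is a maximum or a nonnegative linear combination.

On sets of returns, the gates of an envelope network are convex hulls and weighted Minkowski sums. Convex networks include value iteration in any fixed update order, soft backups, backups through precomputed option models, maximization over stored policies, and input-convex neural networks [5]. The model follows the two phases of [1].

**Learning phase.** The network is built from the MOMDP before the preference is known. Our lower bounds allow unlimited computation and arbitrary real weights in this phase.

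**Adaptation phase.** A preference arrives and the network is evaluated on it.

### 2.1 Related Work

**Multi-objective RL.** Convex hull value iteration [2] and envelope Q-learning [1] propagate solutions for all preferences together. Their exact synchronous versions produce the same utilities as scalar value iteration. To see this, let $U_t(s,\omega)=\max_{a,\omega'}\omega^\top\boldsymbol Q_t(s,a,\omega')$. The vector that the envelope filter selects at $s'$ for $\omega'$ has $\omega$-utility at most $U_t(s',\omega)$, with equality when $\omega'=\omega$. Hence $U_{t+1}(\cdot,\omega)$ is the Bellman update of $U_t(\cdot,\omega)$. Later work studies the number of *samples* needed for all preferences [6, 7, 8], which is a different resource from network size.

**Faster value iteration.** Value iteration can need a number of sweeps at least proportional to $H$, although linear programming takes polynomial time [9]. Lower bounds for accelerated variants [10, 11] assume a span condition and use at least as many states as iterations. Options [12] and goal-conditioned values [13] can shorten the horizon on particular instances. To our knowledge, the best previous general constructions of envelope networks were value iteration, of size $O(n^2H\log(2H/\varepsilon))$, and enumeration of policies, of size $|\mathcal A|^{|\mathcal S|}$.

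**Convex networks.** Tropical circuits are the classical model of pure dynamic programming [14, 15]; see [17] for extensions that allow scalar multiplication. Hertrich and Loho [16] bound the size of input-convex maxout networks from below by extension complexity. That method gives at most a linear bound here, since the occupancy polytope has at most $n$ facets. Networks that may subtract can be far more powerful [18]. Our matching bounds resemble the quasi-polynomial bounds known for parity games [19, 20], but do not use them.

**Techniques.** The choice of ranks in Lemma 2 is the diagonally dominant subset argument from Laplacian solvers [21]. Our skeletons are a variant of loop erasure [22], and geometric grids are standard in Pareto approximation [23]. Replacing states by copies comes from lifting in monotone complexity [24, 25]. The game in Section B.1 is modeled on pebble games for proof width [26]. All the statements we need are proved below.

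## 3 Multi-Objective Planning with Auxiliary Preferences

The idea is to treat the values of individual states as extra objectives, and to keep lower bounds on sparse signed combinations of them. Suppose that excursions from $z$ return to $z$ with probability $1-q$. A bound for one excursion then bounds $qV(z)$, and dividing by $q$ accounts for about $1/q$ excursions at once. The difficulty is that loops nest, and that both $z$ and $q$ depend on the unknown preference.

**Binary form.** Fix $\varepsilon\in(0,1]$. Let $u$ be the mixture of the point mass at $s_0$ with the uniform distribution on $\mathcal S$, giving weight $\varepsilon/(2H)$ to the latter. Then $J=\sum_su(s)V^*_\omega(s)$ is within $\varepsilon/2$ of $\mathcal C(\omega)$.

Add a node $\bot$. An action $a$ at $s$ leads to $\bot$ with probability $1-\gamma$, and to $s'$ with probability $\gamma\mathcal P(s'|s,a)$. From $\bot$ the process restarts according to $u$. We implement each of these distributions by a line of chance nodes. The line lists the possible outcomes in increasing order of probability, and each node either selects its outcome or passes to the next node. Every node of a line is thus reached with probability at least $1/(|\mathcal S|+1)$.

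The resulting node set $\mathcal X$ has size $N=O(n^2)$. A state has one *move* per action, with reward $r_\omega(s,a)$. Every other node has one move, with reward zero. A move $e$ has an origin $x_e$, a reward $r_e$, and a successor distribution $p_e$ supported on at most two nodes.

Extend $V=V^*_\omega$ by setting $V(\bot)=0$ and averaging at chance nodes. Add one more coordinate $*$ with $V(*)=J$. All coordinates of $V$ lie in $[0,H]$, and the Bellman inequalities become
$$\langle a_e,V\rangle\ge r_e,\qquad a_e:=\mathbf 1_{x_e}-p_e+[x_e=\bot]\,\mathbf 1_*. \tag{1}$$
Equality holds for optimal actions and for all moves at other nodes.

**Bellman operators.** We use parameters $k=O(\log n)$, $\eta=n^{-O(1)}$ and $R=(nH/\varepsilon)^{O(1)}$, specified in Section A. Let $\Gamma$ consist of $0$ and the powers of $1+\eta$ in $[1/R,R]$. The set $\Theta$ of *auxiliary preferences* consists of the vectors
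$$\theta=t\,\mathbf 1_*+\sum_{i=1}^k m_i(\mathbf 1_{x_i}-\mathbf 1_{y_i}),\qquad t,m_i\in\Gamma,\quad x_i,y_i\in\mathcal X.$$
Those of the form $t\mathbf 1_*+\mathbf 1_x-\mathbf 1_y$, with $x=y$ allowed, are *elementary*. A *backup* for $\theta$ is an identity
$$\theta=\beta a_e+\alpha'\theta'+\alpha''\theta''+\sum_i\lambda_i\zeta_i. \tag{2}$$
Here $\beta,\alpha',\alpha''\in\Gamma$ and $\theta',\theta''\in\Theta$. The $\zeta_i$ are at most $3k+3$ linearly independent elementary preferences, and $\lambda_i\ge0$. Independence determines the $\lambda_i$ from the other data, so there are finitely many backups. For $W:\Theta\to\mathbb R$, define
$$(\mathcal TW)(\theta)=\max\Big\{W(\theta),\ \max_{\text{backups for }\theta}\Big[\beta r_e+\alpha'W(\theta')+\alpha''W(\theta'')+\sum_i\lambda_iW(\zeta_i)\Big]\Big\}.$$

> **Algorithm 1: Auxiliary Envelope Iteration**
>
> 1. From $\mathcal P,\gamma,s_0,\varepsilon$, list $\Theta$ and all backups.
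> 2. Set $W_0(\theta)=-H\|\theta\|_1$.
> 3. Given $\omega$, compute $W_{t+1}=\mathcal TW_t$ for $t=0,\dots,T-1$.
> 4. Return $W_T(\mathbf 1_*)$.

The next three theorems describe this iteration. Their proofs are in Section A of the supplementary material.

**Theorem 1 (Fixed Point).** *For every $\omega$, the function $W^*(\theta)=\langle\theta,V\rangle$ satisfies $\mathcal TW^*=W^*$, and $W_t\le W^*$ for all $t$.*

So every iterate is a valid lower bound. The main point is the speed at which the bound becomes tight.

**Theorem 2 (Horizon-Free Convergence Rate).** *There is an absolute constant $C$ such that, for every MOMDP, every $\omega$ and every $t$,*
$$0\le J-W_t(\mathbf 1_*)\le(nH/\varepsilon)^C\,(1-n^{-C})^t.$$

**Theorem 3 (Quasi-Polynomial Envelope Networks).** *Every MOMDP has an envelope network with error at most $\varepsilon$ and size $(n\log(nH/\varepsilon))^{O(\log n)}$. Its inputs are constants and the rewards $r_\omega(s,a)$. Its gates do not depend on the objectives or on their number.*

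**Policy adaptation.** Apply Theorem 3 to each initial state with accuracy $\varepsilon/(2H)$, and act greedily with respect to the resulting values. The standard bound for greedy policies gives an $\varepsilon$-optimal policy for every preference. The total size has the same form as in Theorem 3.

## 4 Lower Bounds

**Domains.** Fix integers $b\ge2$ and $d\ge1$, put $D=d(b-1)$, and let $0<\delta\le1/(2D)$. A *site* is a word $v\in[b]^d$. Let $\ell(v,w)$ be the largest coordinate in which $v$ and $w$ differ, with $\ell(v,v)=0$. The *neighbors* $v_1,\dots,v_D$ of $v$ are the sites that differ from it in exactly one coordinate.

The *base chain* has $n_0=b^dD$ *positions* $(v,i)$, where $i\in[D]$. From $(v,i)$ it jumps to $(v_i,1)$ with probability $\delta^{\ell(v,v_i)}$. Otherwise it advances to $(v,i+1)$, with $D+1$ read as $1$. Coordinate $j$ therefore changes on the time scale $\delta^{-j}$.

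The MOMDP has $\nu\ge n_0^2$ copies of each position as its states. An action is a pair in $[\nu]^2$, which selects a copy for each of the two possible next positions. The initial state is the first copy of a fixed position $x_0=(v_0,1)$. The objectives are the indicators of the $n_0\nu^3$ state-action pairs, together with the zero reward.

**Main results.** Two choices of parameters give the following bounds, proved in Section B.

**Theorem 4 (Quasi-Polynomial Size Is Necessary).** *There are constants $c,C>0$ such that, for all large $n$ and all $H\ge2^{C\log^3n}$, some MOMDP with at most $n$ state-action pairs and horizon $H$ has the following property. Every convex network with error at most $\sqrt H$ has size at least $n^{c\log n}$.*

**Theorem 5 (Optimality of Value Iteration).** *For every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $H\ge n^{10/\alpha}$, some MOMDP with at most $n$ state-action pairs and horizon $H$ has the following property. Every convex network with error at most $1/H$ has size at least*
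$$\min\{H^{1-\alpha},\ n^{c\log n/\log\log n}\}.$$

**Scalability.** Theorem 4 rules out convex networks of size polynomial in $n$ and $\log H$. Theorem 5 rules out size $n^{O(1)}H^{1-\alpha}$ at error $1/H$, for any fixed $\alpha>0$. Both bounds hold whatever hierarchy of options or library of policies is precomputed. They do not apply to policy iteration, to linear programming, or to networks with negative hidden weights, such as those trained in the experiments of [1].

## 5 Conclusion

Sharing value bounds across a quasi-polynomial family of auxiliary preferences removes the horizon from the convergence rate of dynamic programming. Quasi-polynomial size is also necessary, even with arbitrary convex nondecreasing gates. The algorithm establishes a complexity bound and is not practical as stated. Our lower bounds use many objectives and an error much smaller than $H$. The case of a fixed number of objectives remains open, as does the $\log\log n$ factor in Theorem 5.

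---

# Supplementary Material

Notation introduced in Section A or Section B is local to that section.

## A Analysis of Auxiliary Envelope Iteration

Set
$$h=1+\lfloor\log_{8/7}N\rfloor,\qquad k=h+2,\qquad L=2N3^{h},\qquad B=8n^2H/\varepsilon,$$
$$\xi=\frac1{8LN},\qquad\kappa=\frac{\xi}{7L^2N},\qquad\eta=\frac\kappa{15N}.$$
Let $R$ be the least power of $1+\eta$ that is at least $6LNB^2/\eta$. Note that $L=n^{O(1)}$.

### A.1 Flows and Commute Distance

Fix $\omega$ and a deterministic policy that is optimal at every state. This gives an irreducible Markov chain $P$ on the set $X$ of nodes reachable from $\bot$. Write $a_x$ for the vector of the move used at $x$. It satisfies (1) with equality. Let $\sigma$ be the stationary measure with $\sigma(\bot)=1$, so that $\sigma(x)$ is the expected number of visits to $x$ between restarts.

For $f\in\mathbb R^X$, put
$$\partial f=\sum_xf(x)a_x,\qquad\|f\|=\sum_x|f(x)|/\sigma(x).$$
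The $*$-coordinate of $\partial f$ is $f(\bot)$. The remaining coordinates, which we call the *node part*, equal $f-fP$. By irreducibility, $\partial$ is a bijection onto the vectors on $X\cup\{*\}$ whose node part sums to zero. For such a vector, write $\|\theta\|_\partial=\|\partial^{-1}\theta\|$. We have $\partial\sigma=\mathbf 1_*$, $\|\mathbf 1_*\|_\partial\le N$ and $|\theta(*)|\le\|\theta\|_\partial$.

Let $G_x^y$ be the vector of expected visit counts from $x$ before hitting $y$. The node part of $\partial G^y_x$ is $\mathbf 1_x-\mathbf 1_y$. Hence there is a number $d(x,y)$ with
$$G_x^y+G_y^x=d(x,y)\,\sigma .$$
It is proportional to the commute time, so it is a metric.

**Lemma 1.** *For $x\ne y$:*

1. *$\sigma(x)$ and $d(x,y)$ lie in $[1/B,B]$.*
2. *$\|G_x^y\|\le Nd(x,y)$ and $\|\mathbf 1_x-\mathbf 1_y\|_\partial\le Nd(x,y)$.*
3. *The node part of any $\theta=\partial f$ has a* plan*: an expression $\sum_im_i(\mathbf 1_{x_i}-\mathbf 1_{y_i})$ with $m_i>0$, whose pairs form a forest on its support, and with $\sum_im_id(x_i,y_i)\le2\|\theta\|_\partial$.*

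*Proof.* The number $d(x,y)\sigma(x)=G_x^y(x)$ is the reciprocal of the probability of hitting $y$ before returning to $x$. Thus
$$d(x,y)\sigma(x)\ge1,\qquad P(x,y)\,d(x,y)\le1/\sigma(x).\tag{3}$$
Between restarts, each node is hit with probability at least $\varepsilon/(2H|\mathcal S|(|\mathcal S|+1))\ge2/B$. So $\sigma(x)\ge2/B$ and $d(\bot,x)\le B/2$. Together with $\sigma(x)\le H$, this proves (1).

Both $G^y_x$ and $\partial^{-1}(\mathbf 1_x-\mathbf 1_y)=G_x^y-G_x^y(\bot)\sigma$ are bounded entrywise in absolute value by $d(x,y)\sigma$. This proves (2).

The node part of $\partial f$ is $\sum_{x,y}f(x)P(x,y)(\mathbf 1_x-\mathbf 1_y)$. Each node has at most two successors, so by the second inequality in (3), its transportation cost in the metric $d$ is at most $2\|f\|$. A basic optimal solution of the transportation problem from its positive part to its negative part is a plan. ∎

### A.2 Ranks and Skeletons

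Fix a target $y\in X$.

**Lemma 2.** *There are sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_h=\{y\}$ with the following property. Say that $z$ has* rank $j$ *if $z\in X_j\setminus X_{j+1}$. Then, starting from a node $z$ of rank $j$, the first node of $X_j\setminus\{z\}$ that is hit has rank $j$ with probability at most $1/2$.*

*Proof.* Suppose $X_j\ne\{y\}$, and let $\hat P(z,\cdot)$ be the law of that first node. Form a set $Z$ by including each node of $X_j\setminus\{y\}$ independently with probability $1/4$. Let $F=\{z\in Z:\hat P(z,Z)\le1/2\}$. By Markov's inequality, $\mathbb E|F|\ge(|X_j|-1)/8$. Choose an outcome at least this large and put $X_{j+1}=X_j\setminus F$. Then $|X_h|-1\le(7/8)^hN<1$. ∎

For $z$ of rank $j$, let $q_z>0$ be the probability of hitting $X_j\setminus\{z\}$ before returning to $z$. Words and paths below use the alphabet $X\setminus\{y\}$. We write $\Pr(p)$ for the product of the transition probabilities along $p$.

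A word is *reduced* if no letter occurs twice with only letters of lower rank, or none, in between. We define the *skeleton* $\operatorname{sk}(p)$ by induction on rank. If $p$ has ranks at most $j$, write
$$p=p_0\,z_1p_1\cdots z_lp_l,\tag{4}$$
where the $z_i$ have rank $j$ and the possibly empty $p_i$ have lower ranks. Delete every block $z_ip_i$ with $i<l$ and $z_{i+1}=z_i$. Then replace each remaining $p_i$ by its skeleton.

The skeleton is reduced and has the same endpoints as $p$. For each $j$, it has the same first letter of rank at least $j$. By induction, the paths with a given skeleton $w$ are obtained uniquely by inserting, before each letter $z$, any number of loops at $z$ through nodes of lower rank. One such loop has total probability $1-q_z$. Therefore
$$\sum_{p:\ \operatorname{sk}(p)=w}\Pr(p)=\Pr(w)\prod_{z\text{ in }w}q_z^{-1},\tag{5}$$
where letters are counted with multiplicity.

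**Lemma 3.** *Draw a path $p$ with probability proportional to $\Pr(p)$, among all paths with given endpoints and ranks at most $j$. Then $\mathbb E|\operatorname{sk}(p)|\le N3^{j+1}$.*

*Proof.* We show by induction on $j$ that, for every $x$, the expected number of occurrences of $x$ in $\operatorname{sk}(p)$ is at most $3^{j+1}\,\mathbb P(x\in p)$.

In (4), condition on the $z_i$, on which $p_i$ are empty, and on the endpoints of the others. Each nonempty $p_i$ then has a law of the same kind, with ranks at most $j-1$. By induction, the expected count is at most $3^j$ times the expected number of undeleted blocks that contain $x$. Here $p_0$ counts as a block. This also holds when $x$ has rank $j$, which covers the case $j=0$.

Call $i$ a *change* if $z_i\ne z_{i+1}$. Among the undeleted blocks containing $x$, all but the first and last give a change lying between the first and last visits to $x$.

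Given $x\in p$, the portion between those visits is a closed path at $x$ with ranks at most $j$, drawn proportionally to its probability. This is exactly the law of the unconditioned chain from $x$, observed until its last visit to $x$ before hitting $X_{j+1}$. By Lemma 2, that chain makes at least $i$ changes before hitting $X_{j+1}$ with probability at most $2^{-i}$. Given $x\in p$, the expected number of undeleted blocks containing $x$ is therefore at most $2+1=3$. ∎

### A.3 An Exact Sparse Recursion

**Lemma 4.** *There is a countable family of nonnegative vectors $f_g$, containing $\sigma$ and every $G_x^y$ with $x\ne y$, and there are numbers $\Lambda_g$, such that:*

1. *The node part of $\partial f_g$ has at most $k$ nonzero entries.*
2. *$1/B\le\|f_g\|\le NB$ and $\|f_g\|\le\Lambda_g\le L\|f_g\|$.*
3. *For some node $z$, some $\beta_g\ge1$, and at most two positive coefficients $M_{gg'}$,*
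$$f_g=\beta_g\mathbf 1_z+\sum_{g'}M_{gg'}f_{g'},\qquad\Lambda_g=\|f_g\|+\sum_{g'}M_{gg'}\Lambda_{g'}.\tag{6}$$

*Proof.* For each target $y$, choose ranks by Lemma 2. For a reduced word $w=w^-z$ with last letter $z$, call a path $p$ from $z$ *allowed* if $w^-\operatorname{sk}(p)$ is reduced. Define
$$f_w=\sum_{p\text{ allowed}}\Pr(p)\,\mathbf 1_{\operatorname{last}(p)},\qquad
\Lambda_w=\sum_{p\text{ allowed}}\Pr(p)\,\frac{|\operatorname{sk}(p)|}{\sigma(\operatorname{last}(p))}.$$
For a one-letter word, $f_z=G_z^y$. In general $\mathbf 1_z\le f_w\le G^y_z$, so Lemma 1 gives the bounds on $\|f_w\|$.

Group the paths by skeleton using (5), and split off the first letter. This gives (6) with $\beta_w=1/q_z$ and $M_{w,wx}=P(z,x)/q_z$, for the successors $x\neq y$ such that $wx$ is reduced.

Call a letter of $w^-$ a *hub* if all later letters of $w^-$ have lower rank. Hubs have distinct ranks, so there are at most $h$ of them. A path is disallowed exactly when, for some hub $x$, its first node of rank at least that of $x$ is $x$ itself. Stop the chain from $z$ as soon as this happens or it hits $y$. Then $f_w$ is the vector of expected visits before stopping. So the node part of $\partial f_w$ is $\mathbf 1_z$ minus a distribution on the hubs and $y$. This proves (1).

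To bound $\Lambda_w$, cut $p$ just before each node whose rank exceeds all earlier ranks. The skeleton of $p$ is the concatenation of the skeletons of the pieces. Whether $p$ is allowed depends only on the first nodes of the pieces. After fixing the endpoints of all pieces, Lemma 3 applies to each one. Hence
$$\Lambda_w\le\|f_w\|\sum_{j<h}N3^{j+1}\le(L-1)\|f_w\|.$$

Finally, add $\sigma=\mathbf 1_\bot+\sum_xP(\bot,x)G_x^\bot$ to the family, and define $\Lambda_\sigma$ by (6). Then $\Lambda_\sigma\le L\|\sigma\|$. ∎

### A.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** Take the inner product of (2) with $V$ and use (1). This shows that every backup evaluated at $W^*$ is at most $W^*(\theta)$, so $\mathcal TW^*=W^*$. The operator $\mathcal T$ is monotone and $W_0\le W^*$, so $W_t\le W^*$. ∎

**Proof of Theorem 2.** We round the recursion (6) into backups.

*Step 1: rounding.* For $0\le c\le R$, let $\bar c$ be the largest element of $\Gamma$ that is at most $c$. Then $0\le c-\bar c\le\eta c+1/R$. Using a plan, write
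$$\tilde\theta_g:=\partial f_g+\xi\Lambda_g\mathbf 1_*=t\,\mathbf 1_*+\sum_im_i(\mathbf 1_{x_i}-\mathbf 1_{y_i}).$$
There are fewer than $k$ terms in the sum. Each of $\|\tilde\theta_g\|_\partial$, $t$ and $\sum_im_id(x_i,y_i)$ is at most $2\Lambda_g$. By Lemmas 1 and 4, all of $t$, $m_i$, $\beta_g$ and $M_{gg'}$ are at most $2LNB^2\le R$.

Replace $t$ and the $m_i$ by $\bar t$ and $\bar m_i$ to obtain $\theta_g\in\Theta$. Lemma 1(2) gives
$$\|\theta_g-\tilde\theta_g\|_\partial\le4N\eta\Lambda_g+N^2B/R\le5N\eta\Lambda_g,\qquad\|\theta_g\|_\partial\le3\Lambda_g.\tag{7}$$
The vector $\theta_{xy}$ obtained from $G_x^y$ is elementary, with node part exactly $\mathbf 1_x-\mathbf 1_y$. Its number satisfies $\Lambda_{xy}\le LNd(x,y)$. The vector obtained from $\sigma$ is $\theta_\sigma=t_0\mathbf 1_*$ with $t_0\ge1$, and $\Lambda_\sigma\le LN$.

*Step 2: the residual.* By (6),
$$\tilde\theta_g-\beta_ga_z-\sum M_{gg'}\tilde\theta_{g'}=\xi\|f_g\|\mathbf 1_*.$$
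Define $\varrho_g$ by
$$\theta_g-\bar\beta_ga_z-\sum\bar M_{gg'}\theta_{g'}=\xi\|f_g\|\mathbf 1_*+\varrho_g.$$
By (6) and (7), rounding the vectors contributes at most $10N\eta\Lambda_g$ to $\|\varrho_g\|_\partial$. Rounding $\beta_g\ge1$ contributes at most $\eta\Lambda_g$. Rounding the $M_{gg'}$ contributes at most $3\eta\Lambda_g+6LNB/R\le4\eta\Lambda_g$. Therefore
$$\|\varrho_g\|_\partial\le\kappa\Lambda_g\le\kappa L\|f_g\|.$$

*Step 3: an exact backup.* The node part of $\varrho_g$ has at most $3k+3$ nonzero entries. Take a plan for it, with coefficients $\lambda_i$ and pairs $(x_i,y_i)$. By Lemma 1(3),
$$\sum_i\lambda_i\Lambda_{x_iy_i}\le2L^2N\kappa\|f_g\|=\tfrac27\xi\|f_g\|.\tag{8}$$
The node parts now match, so for some real $\lambda_0$,
$$\theta_g=\bar\beta_ga_z+\sum\bar M_{gg'}\theta_{g'}+\sum_i\lambda_i\theta_{x_iy_i}+\frac{\lambda_0}{t_0}\theta_\sigma.\tag{9}$$
Comparing $*$-coordinates and using (7) and (8),
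$$\big|\lambda_0-\xi\|f_g\|\big|\le\|\varrho_g\|_\partial+3\sum_i\lambda_i\Lambda_{x_iy_i}\le\xi\|f_g\|.$$
Hence $0\le\lambda_0\le2\xi\|f_g\|$. The pairs form a forest, so the $\theta_{x_iy_i}$ and $\theta_\sigma$ are linearly independent, and there are at most $3k+3$ of them. Thus (9) is a backup.

*Step 4: contraction.* Let $E_t=W^*-W_t\ge0$ and $\mathcal E_t=\sup_gE_t(\theta_g)/\Lambda_g$. The move in (9) satisfies (1) with equality. Using $\bar M\le M$, (6) and (8),
$$E_{t+1}(\theta_g)\le\mathcal E_t\Big(\Lambda_g-\|f_g\|+\tfrac27\xi\|f_g\|+2\xi LN\|f_g\|\Big)\le\mathcal E_t\Big(\Lambda_g-\tfrac12\|f_g\|\Big).$$
So $\mathcal E_{t+1}\le(1-\frac1{2L})\mathcal E_t$. Also $\mathcal E_0\le2H(2k+1)RB$.

Finally, $\mathbf 1_*=t_0^{-1}\theta_\sigma$ is a backup, so $E_{t+1}(\mathbf 1_*)\le LN\mathcal E_t$. Since $L=n^{O(1)}$ and $B,R=(nH/\varepsilon)^{O(1)}$, the theorem follows. ∎

**Proof of Theorem 3.** By Theorem 2, $T=n^{O(1)}\log(nH/\varepsilon)$ sweeps approximate $J$ within $\varepsilon/2$, and hence $\mathcal C(\omega)$ within $\varepsilon$. We have $|\Gamma|=n^{O(1)}\log(nH/\varepsilon)$. A backup is specified by one move, $O(k)$ nodes and $O(k)$ elements of $\Gamma$, and evaluating it takes $O(k)$ gates. Unrolling Algorithm 1 therefore gives size $T\,(n|\Gamma|)^{O(k)}$. The list of backups depends only on $\mathcal P,\gamma,s_0$ and $\varepsilon$. ∎

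## B Proofs of the Lower Bounds

In this section $P$ denotes the base chain of Section 4.

### B.1 A Game on the Base Chain

A questioner holds at most $K$ sites at any time. In each round, the questioner may release some sites, and then names a site $w$ that is not held. That site becomes held.

The responder announces a value $u(w)$, which must be $0$ in the first round. The responder also announces a *promise* $\hat u_w(w')$ for each neighbor $w'$. These numbers remain in force until $w$ is released. The *flux* toward $w'$ is $\delta^{\ell(w,w')}(\hat u_w(w')-u(w))$.

The responder *survives with range $Y$* as long as the following hold:

- **(G1)** At each named site, the absolute values of the negative fluxes sum to at least $1$ plus twice the sum of the positive fluxes.
- **(G2)** $u(w')\le\hat u_w(w')$ whenever neighbors $w,w'$ are both held.
- **(G3)** All announced numbers lie in $[-Y,Y]$.

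**Lemma 5.** *Suppose $H\ge4D(Y+1)$. The announcements of a surviving responder at a site $v$ determine numbers $U(v,i)$, with $U(v,1)=u(v)$ and $|U|\le Y+1$, such that*
$$U(x)-\gamma(PU)(x)\ge\tau:=\frac1{4D}$$
*whenever the sites of $x$ and of its two successors are held.*

*Proof.* Put $p_i=\delta^{\ell(v,v_i)}$ and $U_{D+1}=u(v)$. For $i=D,\dots,1$, define
$$U_i=\tfrac1{2D}+(1-p_i)U_{i+1}+p_i\hat u_v(v_i).$$
Let $\pi_i=\prod_{i'<i}(1-p_{i'})$, which lies in $[\frac12,1]$. By (G1),
$$U_1-u(v)=\sum_i\pi_i\Big[\tfrac1{2D}+p_i\big(\hat u_v(v_i)-u(v)\big)\Big]\le0.$$
Set $U(v,1)=u(v)$ and $U(v,i)=U_i$ for $i\ge2$. By (G3), $|U|\le Y+1$. By (G2), $U-PU\ge1/(2D)$ at the stated positions. Discounting changes this by at most $(Y+1)/H\le1/(4D)$. ∎

### B.2 Two Strategies for the Responder

**Lemma 6.** *If $b=2$ and $d\ge3K$, the responder can survive $\lfloor1/\delta\rfloor$ rounds with range $3\delta^{-d-1}$.*

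*Proof.* The responder maintains a function $u$ on all sites and a number $M\ge1$ such that
$$|u(v)-u(v')|\le M\delta^{-\ell(v,v')}\quad\text{for all }v,v'.$$
Initially $u=0$ and $M=1$. When $w$ is named, consider the sets $Z_j=\{v:\ell(v,w)=j\}$ for $j\in[d]$. On every $Z_j$ that contains no held site, reset $u$ to the constant $u(w)-M\delta^{-j}$. Announce the resulting values at $w$ and at its neighbors.

The reset never increases $u$ and does not change it at held sites, so (G2) holds. At most $K-1$ of the sets $Z_j$ are not reset, and each of these has flux at most $M$. The others have flux $-M$. This gives (G1).

After the reset, $|u(v)-u(w)|\le M\delta^{-j}$ on every $Z_j$. If $v\in Z_i$ and $v'\in Z_j$ with $i<j$, then $\ell(v,v')=j$ and $|u(v)-u(v')|\le(1+\delta)M\delta^{-j}$. Within one $Z_j$, the function is constant or unchanged. So the invariant holds with $(1+\delta)M$.

During $\lfloor1/\delta\rfloor$ rounds we have $M\le3$, and each round lowers $\min u$ by at most $3\delta^{-d}$. This gives (G3). ∎

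**Lemma 7.** *If $b\ge11K$, the responder can survive $\lfloor\delta^{-d}(\delta/d)^K\rfloor$ rounds with range $5\delta^{-d}$.*

*Proof.* Call $C_j(w)=\{v:\ell(v,w)\le j\}$ a *class of level $j$*. A class is *occupied* if it contains a held site, and its *height* is the largest value of a held site in it. Different namings of the same site are treated as different sites.

*The strategy.* Each named site receives a *working scale* $i(w)$. When $w$ is named and nothing else is held, set $u(w)=0$. Otherwise, let $j$ be the least value of $\ell(v,w)$ over the other held sites, and set
$$u(w)=\min_{v\text{ held},\ \ell(v,w)=j}\big(u(v)-[i(v)=j]\,\delta^{-j}\big).$$
A minimizer $v$ is the *parent* of $w$, and $j$ is the *scale* of the step from $v$ to $w$. The step is a *drop* if $i(v)=j$. In particular, the height of a class never increases while the class stays occupied.

Say that $w$ is *saturated at level $j$* if, when it is named, the height of $C_j(w)$ exceeds $u(w)+4\delta^{-j}$. Let $i(w)$ be one more than the largest such level, or $1$ if there is none.

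For a neighbor $w'$ with $\ell(w,w')=j$, promise $u(w)+5\delta^{-j}$ if $C_{j-1}(w')$ is occupied. Otherwise promise $u(w)-[i(w)=j]\delta^{-j}$.

*Validity.* We claim that held values in a class of level $j$ differ by at most $5\delta^{-j}$. Only a drop inside the class could break this. Its parent $v$ has $i(v)\le j$, so $v$ was not saturated at level $j$. The height has not increased since then, so it is at most $u(v)+4\delta^{-j}$. The drop is at most $\delta^{-j}$, which proves the claim. Promises of the first kind are therefore kept.

For a promise of the second kind, consider any site that enters the empty class $C_{j-1}(w')$ while $w$ is held. The minimum defining its value includes the term for $w$, so it meets the promise. The height of that class cannot then increase. This proves (G2).

If $i(w)\le d$, at least $b-K$ fluxes equal $-1$. At most $K-1$ fluxes are positive, and each of these equals $5$. This proves (G1). It remains to show that values stay in $[-3\delta^{-d},0]$, which gives both $i(w)\le d$ and (G3).

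*A speed limit.* A *lineage* is a sequence $w_0,\dots,w_T$ in which each site is the parent of the next. Its *span* is the time from the naming of $w_0$ to the naming of $w_T$. At every moment of the span, some member of the lineage is held.

Suppose that a lineage lies in a class of level $j$, and that throughout its span at most $q$ held sites have value at most $u(w_0)$. We claim that
$$u(w_0)-u(w_T)\le2\delta^{-j}+(d/\delta)^qT.\tag{10}$$
We use induction on $q$. The case $q=0$ is vacuous.

Drops of scale $1$ total at most $T/\delta$. Fix $2\le i\le j$, and consider a drop of scale $i$, other than the first such drop, made from $w_t$. Let $w_{t'}$ be the site reached by the last earlier step of scale at least $i$. The class $C=C_{i-1}(w_t)$ was empty just before $w_{t'}$ was named. It contains $w_{t'},\dots,w_t$, so it stays occupied during their span.

Let $z$ be the height of $C$ when $w_t$ is named. Since $w_t$ is saturated at level $i-1$,
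$$u(w_t)+4\delta^{-(i-1)}<z\le u(w_{t'})\le u(w_0).$$
Throughout this span, $C$ contains a held site with value in $[z,u(w_0)]$.

Let $t''$ be the first index with $u(w_{t''})<z$. The lineage $w_{t''},\dots,w_t$ lies in $C$, loses more than $3\delta^{-(i-1)}$ in value, and satisfies the hypothesis with $q-1$. By induction,
$$\delta^{-(i-1)}\le(d/\delta)^{q-1}(t-t'').$$
For different drops of scale $i$, these index intervals are disjoint. So the drops of scale $i$ total at most $\delta^{-i}+(d/\delta)^{q-1}T/\delta$. Summing over the scales proves (10).

Every site descends from a site of value $0$. Applying (10) with $j=d$ and $q=K$ gives $u\ge-3\delta^{-d}$ during the stated number of rounds. ∎

### B.3 From Convex Networks to the Game

**Lemma 8.** *Suppose the responder can survive $T$ rounds with $K=15k$ sites and range $Y$, and suppose $H\ge4D(Y+1)$. Let $n=n_0\nu^3$. Then every convex network with error $\varepsilon$ for the MOMDP of Section 4 has size*
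$$N\ge\min\Big\{\frac{\nu^{k/2}}6,\ \frac T{30k},\ \frac H{5000\,n^5\varepsilon(Y+1)}\Big\}.$$

*Proof.* Suppose that $N$ is smaller than all three quantities. We count the output as a gate, so $N\ge1$.

For $r\in[-1,1]^n$, give the indicator of the pair $e$ the weight $(1+r_e)/(2n)$, and put the remaining weight on the zero objective. Then $\mathcal C(\omega)=(H+V^*_r(s_0))/(2n)$. After rescaling the last gate, we have a convex network $F(r)$ that is within $\varepsilon'=2n\varepsilon$ of $V^*_r(s_0)$. Put
$$\eta_0=6n\varepsilon',\qquad\eta_1=2n\eta_0,\qquad\eta_2=16n\eta_1=384n^4\varepsilon.$$

*Step 1: test rewards.* For a state $s$, define the shaping reward
$$r^s(s',a)=[s'=s]-\gamma\mathcal P(s|s',a).$$
Under $r^s$, every policy has value $[s=s_0]$. For $c\in\mathbb R^n$, write $(\partial c)(s)=\langle c,r^s\rangle$. Then $\|\partial c\|_1\le2\|c\|_1$. Also, the optimal value under $-\mathbf 1_e$ is $0$ for every pair $e$, because $e$ can be avoided.

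A *selection* $\phi$ chooses one copy of each position, taking the first copy of $x_0$. It determines one state and one action per position, and these actions lead only to the chosen states. We say that these states and pairs are *on* $\phi$.

The test rewards for $\phi$ are $0$, the all-ones vector $\mathbf 1$, every $r^s$, and $-\mathbf 1_e$ for every $e$ off $\phi$. There are at most $3n$ of them. The policy given by $\phi$ is optimal for each, and hence for their mean $r_\phi$. So the mean of $F$ over the test rewards exceeds $F(r_\phi)$ by at most $2\varepsilon'$.

*Step 2: linearization.* At each gate $g=\rho(g',g'')$, choose a subgradient $(\alpha',\alpha'')\ge0$ of $\rho$ at $(g'(r_\phi),g''(r_\phi))$. Define
$$S_g(r)=g(r)-g(r_\phi)-\alpha'\big(g'(r)-g'(r_\phi)\big)-\alpha''\big(g''(r)-g''(r_\phi)\big)\ge0.$$
Let $w_g$ be the sum, over all paths from $g$ to the output, of the product of these coefficients. Then
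$$F(r)-F(r_\phi)=\sum_{\text{inputs}}w_g\big(g(r)-g(r_\phi)\big)+\sum_{\text{gates}}w_gS_g(r).\tag{11}$$
The first sum has mean zero over the test rewards. Therefore
$$\sum_{r\text{ test}}\ \sum_{\text{gates}}w_gS_g(r)\le\eta_0.\tag{12}$$

Now define two vectors that do not depend on $\phi$:
$$b_g(e)=g(0)-g(-\mathbf 1_e),\qquad\mu_g(s)=g(r^s)-g(0)-\langle b_g,r^s\rangle.$$
At an input, $b_g$ is the gradient and $\mu_g=0$. At the output, $\|b_F\|_\infty\le2\varepsilon'$ and $\|\mu_F-\mathbf 1_{s_0}\|_\infty\le\eta_0$.

At a gate, put $c_g=\alpha'b_{g'}+\alpha''b_{g''}-b_g$ and $\epsilon_g(s)=S_g(r^s)-S_g(0)$. Direct substitution gives
$$c_g(e)=S_g(-\mathbf 1_e)-S_g(0),\qquad\mu_g=\alpha'\mu_{g'}+\alpha''\mu_{g''}+\partial c_g+\epsilon_g.\tag{13}$$
By (12),
$$w_gc_g\ge-\eta_0,\qquad\sum_gw_g|\epsilon_g(s)|\le\eta_0,\qquad\sum_gw_g|c_g(e)|\le\eta_0\ \text{ for }e\text{ off }\phi.$$

If $s$ is off $\phi$, then $r^s$ vanishes at the pairs on $\phi$. Unroll (13) below $g$, and note that $w_g$ times the total weight of paths from an earlier gate $\tilde g$ to $g$ is at most $w_{\tilde g}$. This gives $w_g|\mu_g(s)|\le(n+1)\eta_0$. Thus all entries of $w_g\mu_g$ and $w_gc_g$ off $\phi$ have absolute value at most $\eta_1$.

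*Step 3: sparsity.* Fix a gate, and let $z_\phi$ denote either $w_g\mu_g$ or $w_gc_g$. As $\phi$ varies, $z_\phi$ stays in a fixed space of dimension at most $3$. That space is spanned by $\mu_g$ in the first case, and by $b_g,b_{g'},b_{g''}$ in the second. Call $\phi$ *bad* if more than $3k$ entries of $z_\phi$ exceed $3\eta_1$ in absolute value.

There cannot be four bad selections that pairwise agree on at most $k$ positions. Indeed, their vectors are linearly dependent, so after relabeling,
$$|z_{\phi_1}|\le|z_{\phi_2}|+|z_{\phi_3}|+|z_{\phi_4}|$$
entrywise. An entry of $z_{\phi_1}$ larger than $3\eta_1$ in absolute value must then lie on $\phi_1$ and on one of the other three selections. There are at most $3k$ such entries.

Consequently, every bad selection agrees on more than $k$ positions with one of at most three fixed selections. The fraction of bad selections is at most $3\binom{n_0}k\nu^{-k}\le3\nu^{-k/2}$. Since $6N<\nu^{k/2}$, some $\phi$ is good for both vectors at every gate. Fix this $\phi$, and identify its states and pairs with positions.

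Obtain $\bar\mu_g$ and $\bar c_g$ by zeroing the entries whose absolute value, multiplied by $w_g$, is at most $3\eta_1$. Each is supported on at most $3k$ positions, and $\bar c_g\ge0$. Put $\bar\mu_g=0$ at inputs. Since $w_g\alpha'\le w_{g'}$ and $w_g\alpha''\le w_{g''}$, equation (13) and the bound on $\mu_F$ give
$$w_g\|\bar\mu_g-\alpha'\bar\mu_{g'}-\alpha''\bar\mu_{g''}-\partial\bar c_g\|_1\le\eta_2,\qquad\|\bar\mu_F-\mathbf 1_{s_0}\|_1\le\eta_2.\tag{14}$$

The definition of $c_g$ telescopes to
$$\sum_{\text{gates}}w_gc_g=\sum_{\text{inputs}}w_gb_g-b_F.$$
Subtracting (11) at $r=0$ from (11) at $r=\mathbf 1$, and using (12), gives $\sum_{\text{inputs}}w_g\langle b_g,\mathbf 1\rangle\ge H-2\varepsilon'-\eta_0$. Hence
$$\sum_{\text{gates}}w_g\|\bar c_g\|_1\ge H-2\varepsilon'-\eta_0-2n\varepsilon'-3Nn\eta_1\ge H-N\eta_2.\tag{15}$$

*Step 4: playing the game.* Discard the gates with $w_g=0$. Put $\psi_g=0$ at inputs, and at gates put
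$$\psi_g=\alpha'\psi_{g'}+\alpha''\psi_{g''}+\tau\|\bar c_g\|_1-\eta_2(Y+1)/w_g.$$
The third bound on $N$, together with $D\le n$, implies $\tau H>3N\eta_2(Y+1)$. By (15),
$$\psi_F\ge\tau H-2N\eta_2(Y+1)>\eta_2(Y+1).$$

Let $U$ be given by Lemma 5. Say that $g$ is *violated* if the sites supporting $\bar\mu_g$ are held and $\langle\bar\mu_g,U\rangle<\psi_g$.

The questioner first names the site of $x_0$, so that $U(x_0)=0$, and then names the sites supporting $\bar\mu_F$. By (14), $\langle\bar\mu_F,U\rangle\le\eta_2(Y+1)$. So the output is violated.

At a violated gate $g$, the questioner keeps only the sites supporting $\bar\mu_g$. The questioner then names any missing sites that support $\bar\mu_{g'}$, $\bar\mu_{g''}$ or $\bar c_g$, or that contain a successor of a position in the support of $\bar c_g$. At most $15k$ sites are held. Lemma 5 gives $\langle\partial\bar c_g,U\rangle\ge\tau\|\bar c_g\|_1$. By (14),
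$$\alpha'\langle\bar\mu_{g'},U\rangle+\alpha''\langle\bar\mu_{g''},U\rangle<\alpha'\psi_{g'}+\alpha''\psi_{g''}.$$
So a predecessor with a positive coefficient is violated.

Repeating this reaches a violated input within $30kN<T$ rounds. At an input, violation means $0<0$, a contradiction. ∎

### B.4 Proofs of Theorems 4 and 5

Given a large $n$, take $\nu=\lfloor n^{1/4}\rfloor$ and $K=15k$. In each proof, $k$ is the largest integer for which $n_0\le\sqrt\nu$. The MOMDP then has at most $n$ state-action pairs.

**Proof of Theorem 4.** Take $b=2$, $d=3K$ and $\delta=\nu^{-k}$. Since $n_0=d2^d$, we have $k=\Theta(\log n)$. Lemma 6 gives $T=\nu^k$ and $Y=3\nu^{k(d+1)}=2^{O(\log^3n)}$.

If $C$ is large enough and $H\ge2^{C\log^3n}$, then $H\ge4D(Y+1)$. With $\varepsilon=\sqrt H$, the third term in Lemma 8 is at least $\nu^k$. All three terms are therefore $n^{\Omega(\log n)}$. ∎

**Proof of Theorem 5.** Take $b=11K$ and $d=\lceil2K/\alpha\rceil$. Then $k=\Omega_\alpha(\log n/\log\log n)$. For large $n$ we have $2D\le b^3$, so
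$$d^K\le(2D)^d\le n_0^3\le n.$$
Define $\delta$ by $\delta^{-d}=H/n$. Since $H\ge n^2$, we get $\delta\le1/(2D)$. Lemma 7 gives
$$Y=5H/n,\qquad T\ge\big\lfloor(H/n)^{1-\alpha/2}/n\big\rfloor.$$
Since $D\le n^{1/8}$, the condition $H\ge4D(Y+1)$ holds.

Apply Lemma 8 with $\varepsilon=1/H$. Because $H\ge n^{10/\alpha}$, its second and third terms are at least $H^{1-\alpha}$. Its first term is $n^{\Omega_\alpha(\log n/\log\log n)}$. ∎
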